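# Markovian Sampling and Spurious Stationary Points in Non-smooth Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** On non-smooth non-convex finite sums, mini-batch methods have spurious stationary points, because Clarke subdifferentials do not add. Stochastic gradient descent (SGD) generically avoids these points when its mini-batches are independent. We determine exactly when this remains true for mini-batches produced by a finite-state Markov sampler that gives all samples the same long-run weight. The answer depends only on which sequences of mini-batches are possible: the sampler must be able to imitate an unbiased one for arbitrarily many steps. If it can, bounded runs accumulate only at Clarke critical points, for every tame loss and for step-sizes as large as $o(1/\log k)$. If it cannot, there are piecewise affine losses on $\mathbb R^4$, with a convex average, on which SGD converges to a non-minimizer from almost every point of an open set. In particular, Markov chain SGD finds Clarke critical points of all tame losses if and only if every entry of its transition matrix is positive.

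## 1 Introduction

Does SGD still find critical points of a non-smooth loss when its samples are not independent? More precisely, which sampling schemes guarantee Clarke criticality for an average $\mathcal J=\frac1N\sum_n\mathcal J_n$ of non-smooth non-convex functions? We first recall why the question arises.

Davis et al. (2020) proved that the stochastic subgradient method finds Clarke critical points of tame functions, given unbiased estimates of subgradients of $\mathcal J$. Castera et al. (2021) observed that mini-batches do not provide such estimates. They estimate elements of the larger set
$$D\mathcal J=\frac1N\sum_{n=1}^N\partial \mathcal J_n\ \supset\ \partial\mathcal J .$$
Those authors established a chain rule and a Sard theorem for $D\mathcal J$, and deduced that their algorithm accumulates at *$D$-critical* points, where $0\in D\mathcal J$. Such points can be spurious: $\mathcal J$ may have a non-zero gradient there. Bolte and Pauwels (2020) and Bianchi et al. (2022) then showed that, with independent sampling, SGD generically accumulates only at Clarke critical points. Generic iterates never land on a kink, so the conditional mean of each step is a true gradient step. For extensions, see Bolte et al. (2023), Le (2024) and Xiao et al. (2023).

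Dependent sampling occurs when a model is passed along a network by a random walk, when mini-batches are reused, or when data are read in epochs. Two kinds of results are available:

- Markovian sampling has been analyzed for convex losses (Johansson et al., 2009; Duchi et al., 2012), smooth losses (Sun et al., 2018) and weakly convex losses (Alacaoglu and Lyu, 2023). The sum rule holds for such functions, but can fail for ReLU networks.
- For general tame losses and sampling without replacement, Pauwels (2021) proved criticality in the sense of conservative fields, which allows spurious points.

Under dependence the conditional mean of a step is biased. The classical remedy averages this bias over time, using the continuity of the gradients. But SGD may cross a kink at every iteration, and the side on which it lands is correlated with the next sample. To our knowledge, Clarke criticality was open even for two samples drawn by a Markov chain with positive transitions.

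We settle the question for all finite-state samplers by a necessary and sufficient condition, which we call *richness*. The main work lies in sufficiency. We apply the chain rule term by term along a tame curve, as in the Sard theorem of Castera et al. (2021), but we evaluate the terms at different points and keep the estimates uniform over all scales. This shows that a short burst of motion typically turns into a much longer descent. A rich sampler produces such bursts near every non-critical point. They may be very rare, but the descent that follows is long enough to compensate. For necessity, we build a loss on which SGD records its recent mini-batches and exploits their predictability to stop at a non-critical point.

Section 2 presents the framework. Section 3 states the results and proves sufficiency. Section 4 proves necessity.

## 2 Mini-batch SGD with a Markovian Sampler

### 2.1 Tame Loss Functions

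Let $N\ge2$ and $\mathcal J=\frac1N\sum_{n=1}^N\mathcal J_n$, where each $\mathcal J_n:\mathbb R^P\to\mathbb R$ is locally Lipschitz continuous. We write $\partial$ for the Clarke subdifferential and call $\theta$ *critical* if $0\in\partial\mathcal J(\theta)$. The map $\partial\mathcal J_n$ is locally bounded, with closed graph and non-empty convex values.

*Tame* means definable in a fixed o-minimal structure on the real field. This covers semi-algebraic functions and the usual neural network losses. We use the following facts; see van den Dries (1998) and Coste (2000) for the background.

- **(T1)** Sets defined from tame sets by first-order formulas are tame. In particular, the Clarke subdifferential of a locally Lipschitz tame function has a tame graph. A tame family of non-empty sets has a tame selection.
- **(T2)** Let $\varphi(z,\lambda)$ be a real tame function on a tame subset of $\mathbb R^m\times\mathbb R$. There is $M$ such that, for every $z$, the domain of $\varphi(z,\cdot)$ splits into at most $M$ points and $M$ open intervals, on each of which $\varphi(z,\cdot)$ is $C^1$ and monotone. Consequently
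$$\int|\partial_\lambda\varphi(z,\lambda)|\,d\lambda\le 2M\sup_\lambda|\varphi(z,\lambda)|.\tag{1}$$
- **(T3)** If $f$ is locally Lipschitz and tame, and $x$ is an absolutely continuous curve, then for almost every $\lambda$ we have $(f\circ x)'(\lambda)=\langle g,x'(\lambda)\rangle$ for all $g\in\partial f(x(\lambda))$ (Davis et al., 2020).
- **(T4)** Such a function $f$ is $C^2$ on an open set of full measure, and has finitely many critical values (Bolte et al., 2007).

### 2.2 Samplers and a Notion of Richness

A *mini-batch* is a non-empty set $\mathsf B\subset\{1,\dots,N\}$. Its weight vector is $\omega(\mathsf B)=\mathbf 1_{\mathsf B}/|\mathsf B|\in\mathbb R^N$, and we put $\bar\omega=(1/N,\dots,1/N)$. The algorithm is
$$\theta_{k+1}=\theta_k-\gamma_k\sum_{n=1}^N\omega_n(\mathsf B_k)\,g_{k,n},\qquad g_{k,n}\in\partial\mathcal J_n(\theta_k).\tag{SGD}$$

**Definition 1 (Sampler).** A *sampler* consists of an irreducible Markov chain $(q_k)$ on a finite set, with stationary law $\pi$, and a map $q\mapsto\mathsf B(q)$ such that $\sum_q\pi(q)\,\omega(\mathsf B(q))=\bar\omega$. It produces $\mathsf B_k=\mathsf B(q_k)$. The initial law is arbitrary and the chain may be periodic.

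The state can store any finite amount of history, so $(\mathsf B_k)$ need not be Markov itself. A *word* is a finite sequence of mini-batches. It is *admissible* if it is produced along some path whose transitions all have positive probability.

**Definition 2 (Richness).** An *unbiased tree of depth* $L\in\mathbb N\cup\{\infty\}$ is a set $\mathsf T$ of words of length at most $L$, containing the empty word and closed under taking prefixes, such that
$$\bar\omega\in\operatorname{conv}\{\omega(\mathsf B)\mid \mathsf v\mathsf B\in\mathsf T\}\quad\text{for every }\mathsf v\in\mathsf T\text{ of length less than }L .$$
A sampler is *rich* if, for every finite $L$, some unbiased tree of depth $L$ consists of admissible words.

One can walk down an unbiased tree at random so that each weight vector has conditional mean $\bar\omega$. A rich sampler can produce every outcome of this walk, although with different probabilities.

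## 3 Convergence Results for Markovian SGD

### 3.1 Main Result: Richness Is Necessary and Sufficient

**Assumption 1 (Step-sizes).** We have $\gamma_k=c\bar\gamma_k$ with $c>0$, where $\bar\gamma_k>0$, $\sum_k\bar\gamma_k=\infty$, $\bar\gamma_k=o(1/\log k)$ and $\bar\gamma_{k+1}/\bar\gamma_k\to1$.

For example, $\bar\gamma_k=(k+1)^{-a}$ is allowed for every $a\in(0,1]$.

**Theorem 3.1 (Rich samplers avoid spurious points).** *Let the sampler be rich, let each $\mathcal J_n$ be locally Lipschitz and tame, and fix $(\bar\gamma_k)$ as in Assumption 1. For Lebesgue-almost every $(c,\theta_0)$, the following holds almost surely on the event that $(\theta_k)$ is bounded: $\mathcal J(\theta_k)$ converges, and every accumulation point $\bar\theta$ of $(\theta_k)$ satisfies $0\in\partial\mathcal J(\bar\theta)$.*

**Theorem 3.2 (All other samplers can be trapped).** *Suppose that the sampler is not rich. There are continuous piecewise affine functions $\mathcal J_1,\dots,\mathcal J_N$ on $\mathbb R^4$ with the following properties.*

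1. *Their average is convex and coercive, and its only critical point is $(0,0,0,-1)$.*
2. *For every $(\bar\gamma_k)$ as in Assumption 1, there is $c_0>0$ such that, for every $c\in(0,c_0)$ and almost every $\theta_0\in(-1,1)^3\times(1,\infty)$, we have $\theta_k\to0$ almost surely.*

**Corollary 3.3 (Markov chain SGD).** *Let $\mathsf B_k=\{q_k\}$, where $(q_k)$ is a chain on $\{1,\dots,N\}$ with an irreducible doubly stochastic transition matrix. The conclusion of Theorem 3.1 holds for all locally Lipschitz tame losses if and only if every entry of this matrix is positive.*

*Proof.* The vector $\bar\omega$ lies in the convex hull of a set of coordinate vectors only if the set contains all of them. Richness therefore means that every word of singletons is admissible. ∎

### 3.2 Comments on Theorems 3.1 and 3.2

- **On rich samplers.** The bias need not be small. A sampler that repeats its last sample with probability $0.99$, and otherwise draws uniformly, is rich. With larger mini-batches, some words may even be forbidden. For $N\ge4$, drawing a uniform pair different from the previous pair is rich, since a complete graph minus one edge has a Hamiltonian cycle.
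- **On other samplers.** A random walk on an incomplete graph, with one sample per node, is never rich, however fast it mixes. Neither is any single-sample scheme that bounds the number of consecutive uses of a sample, as epoch-based schemes do.
- **On the assumptions.** Boundedness and genericity are also assumed in the results for independent sampling. We inject no noise and assume no Clarke regularity.
- **On the scope.** Both theorems are asymptotic. The descent constant in our proof is extremely small, and we claim no rate. The losses of Theorem 3.2 are designed for the purpose, and do not show that trapping is common in practice.

### 3.3 Preliminary Variational Results

It suffices to prove Theorem 3.1 when **each $\mathcal J_n$ is globally $\frac12$-Lipschitz**, and we assume this for the rest of Section 3. Indeed, for $R\in\mathbb N$, compose the losses with the projection onto the ball of radius $R$, divide them by a large constant, and multiply $c$ by the same constant. Runs that stay in the open ball are unchanged, and there are only countably many $R$.

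The letter $C$ denotes constants depending only on the losses and, in Section 3.5, on the sampler. Define the first-order error at scale $r$ by
$$e(\theta,r)=\frac1r\max\big\{|\mathcal J_n(y)-\mathcal J_n(\theta)-\langle g,y-\theta\rangle|\ :\ 1\le n\le N,\ \|y-\theta\|\le r,\ g\in\partial\mathcal J_n(y)\big\},$$
and put $m_\theta(I)=\int_I e(\theta,r)\,dr/r$ for intervals $I\subset(0,\infty)$. Since $r\,e(\theta,r)$ is non-decreasing in $r$,
$$e(\theta,r)\le 2\,m_\theta([r,2r]).\tag{2}$$

Tame functions are semismooth, so $e(\theta,r)\to0$ as $r\to0$ (Bolte et al., 2009). This convergence is not uniform in $\theta$, but the following integrated form is.

**Lemma 3.4 (Few scales are bad).** *For all $\theta$, we have $m_\theta((0,\infty))\le C$.*

*Proof.* It suffices to treat the maximum $e_n$ corresponding to one index $n$. By (T1), choose a maximizing pair $(y,g)$ as a tame function of $(\theta,r)$. Write $y=\theta+r\xi$ and $\mathcal J_n(y)-\mathcal J_n(\theta)=r\varphi$, so that $\|\xi\|\le1$ and $|\varphi|\le1$. Differentiating in $r$ with (T3) gives $\varphi+r\varphi'=\langle g,\xi+r\xi'\rangle$ almost everywhere. Hence
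$$\frac{e_n(\theta,r)}r=\frac{|\varphi-\langle g,\xi\rangle|}{r}\le|\varphi'|+\|\xi'\| .$$
Integrate and apply (1). ∎

Next we enlarge each term of $D\mathcal J$ in the manner of Goldstein (1977), and introduce a rescaled energy:
$$D_\rho\mathcal J(y)=\frac1N\sum_{n=1}^N\operatorname{conv}\bigcup_{\|y'-y\|\le\rho}\partial\mathcal J_n(y'),\qquad W_\theta(t,w)=\frac{\mathcal J(\theta+tw)-\mathcal J(\theta)}t+\frac{\|w\|^2}2 .$$
The following lemma is a quantitative version of the Sard theorem for $D$-critical values. For earlier estimates of near-critical values, see Yomdin and Comte (2004). Inequality (1) plays a similar role in Ioffe (2007).

**Lemma 3.5 (A Sard theorem across scales).** *For $\theta\in\mathbb R^P$, $0<t_1<t_2$ and $\delta\in(0,1]$, let*
$$\Lambda=\big\{W_\theta(t,w)\ :\ t\in[t_1,t_2],\ \|w\|\le1,\ \operatorname{dist}\big(-w,D_{\delta t}\mathcal J(\theta+tw)\big)\le\delta\big\}.$$
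*Then $\Lambda$ has at most $C$ connected components, and its Lebesgue measure is at most $C\big(\delta+m_\theta([2t_1,2t_2])\big)$.*

*Proof.* Use indices $i=(n,l)$ with $1\le n\le N$ and $0\le l\le P$, and write $n(i)=n$. By Carathéodory's theorem, $\lambda\in\Lambda$ if and only if there are $t\in[t_1,t_2]$, $\|w\|\le1$, vectors $w_i,g_i$ and weights $\mu_i\ge0$ such that
$$W_\theta(t,w)=\lambda,\qquad\|w_i-w\|\le\delta,\qquad g_i\in\partial\mathcal J_{n(i)}(\theta+tw_i),$$
$$\sum_{i:\,n(i)=n}\mu_i=\frac1N\ \text{ for each }n,\qquad\Big\|w+\sum_i\mu_ig_i\Big\|\le\delta .$$
Thus the sets $\Lambda$ form a tame family, and (T2) bounds the number of components. Choose all these objects as tame functions of $(\theta,t_1,t_2,\delta,\lambda)$, and put
$$\varphi_i=\frac{\mathcal J_{n(i)}(\theta+tw_i)-\mathcal J_{n(i)}(\theta)}t,\qquad\psi_n=\frac{\mathcal J_n(\theta+tw)-\mathcal J_n(\theta)}t .$$
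Then $|\psi_{n(i)}-\varphi_i|\le\delta$ and $|\langle g_i,w_i\rangle-\varphi_i|\le2e(\theta,2t)$. With primes denoting derivatives in $\lambda$, (T3) gives
$$\varphi_i'=\langle g_i,w_i'\rangle+\frac{t'}t\big(\langle g_i,w_i\rangle-\varphi_i\big).$$
Differentiating $\lambda=\frac1N\sum_n\psi_n+\frac12\|w\|^2$ gives $1=\sum_i\mu_i\psi_{n(i)}'+\langle w,w'\rangle$. Therefore, almost everywhere on $\Lambda$,
$$1\le\sum_i\Big(|(\psi_{n(i)}-\varphi_i)'|+\|(w_i-w)'\|\Big)+\delta\|w'\|+2e(\theta,2t)\frac{|t'|}t .$$
Integrate over $\Lambda$. By (1), all terms except the last contribute at most $C\delta$. For the last term, change variables on each of the boundedly many intervals where $t$ is monotone. Each contributes at most $2m_\theta([2t_1,2t_2])$. ∎

### 3.4 Descent along Balanced Runs

This subsection is deterministic. A *run with step $\gamma>0$* is a sequence satisfying
$$\theta_{j+1}=\theta_j-\gamma\sum_n\omega_{j,n}g_{j,n},\qquad g_{j,n}\in\partial\mathcal J_n(\theta_j),\quad\omega_j\in\mathbb R_+^N,\quad\|\omega_j\|_1\le2 .$$
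In particular $\|\theta_{j+1}-\theta_j\|\le\gamma$. Its *discrepancy* is
$$Z(a,b)=\max_{a\le i\le j\le b}\Big\|\sum_{l=i}^{j-1}(\omega_l-\bar\omega)\Big\|_1 .$$

Descent estimates for subgradient sequences have been obtained from stratifications by Lai and Song (2025) and Chzhen and Schechtman (2026). We need one whose relative error does not depend on $\gamma$.

**Lemma 3.6 (Descent over a block).** *If $L\ge C$ and $Z(0,L)\le L^{3/4}$, then*
$$\mathcal J(\theta_L)-\mathcal J(\theta_0)\le-\frac{\|\theta_L-\theta_0\|^2}{L\gamma}+C\,\frac{L\gamma}{\log L}.$$

*Proof.* The interval $[L^{4/5},L^{9/10}]$ contains at least $(\log L)/C$ powers of two. By (2) and Lemma 3.4, the sum of $e(\theta_k,\ell\gamma)$ over these powers $\ell$ is at most $C$, for each $k$. So one of them satisfies
$$\sum_{k=0}^{L-1}e(\theta_k,\ell\gamma)\le\frac{CL}{\log L}.\tag{3}$$
Fix it, and write $Z=Z(0,L)$. For $0\le k\le L-\ell$, expand $\|\theta_{j+1}-\theta_k\|^2-\|\theta_j-\theta_k\|^2$ and sum over $k\le j<k+\ell$. The definition of $e$ gives
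$$\|\theta_{k+\ell}-\theta_k\|^2\le-2\gamma\sum_{j=k}^{k+\ell-1}\sum_n\omega_{j,n}\big(\mathcal J_n(\theta_j)-\mathcal J_n(\theta_k)\big)+4\ell^2\gamma^2e(\theta_k,\ell\gamma)+\ell\gamma^2 .$$
Each $\mathcal J_n(\theta_j)$ changes by at most $\gamma/2$ per step. By summation by parts, replacing $\omega_j$ by $\bar\omega$ thus changes the right-hand side by at most $\ell Z\gamma^2$. Hence
$$\|\theta_{k+\ell}-\theta_k\|^2\le-2\gamma\sum_{i=0}^{\ell-1}\big(\mathcal J(\theta_{k+i})-\mathcal J(\theta_k)\big)+4\ell^2\gamma^2e(\theta_k,\ell\gamma)+\ell(Z+1)\gamma^2 .\tag{4}$$
For $x_k=\theta_k$ or $x_k=\mathcal J(\theta_k)$, and for $i\le\ell$, telescoping gives
$$\sum_{k=0}^{L-\ell}(x_{k+i}-x_k)=i(x_L-x_0)+O(i\ell\gamma).$$
Sum (4) over $k$. By Cauchy–Schwarz, the left-hand side is at least $\ell^2\|\theta_L-\theta_0\|^2/L-C\ell^3\gamma^2$. The first term on the right sums to $-\gamma\ell(\ell-1)(\mathcal J(\theta_L)-\mathcal J(\theta_0))+O(\ell^3\gamma^2)$. Dividing by $\ell^2\gamma$ and using $|\mathcal J(\theta_L)-\mathcal J(\theta_0)|\le L\gamma$, we obtain
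$$\mathcal J(\theta_L)-\mathcal J(\theta_0)\le-\frac{\|\theta_L-\theta_0\|^2}{L\gamma}+4\gamma\sum_{k=0}^{L-1}e(\theta_k,\ell\gamma)+CL\gamma\Big(\frac\ell L+\frac{Z+1}\ell\Big).$$
The last bracket is $O(L^{-1/20})$, and (3) concludes the proof. ∎

The next lemma is the central step. Its constants do not depend on the ratio $L'/L$. The energy $W$ is used as in the self-similar variables of Giga and Kohn (1985), and Lemma 3.5 prevents small errors from accumulating over many scales.

**Lemma 3.7 (A burst of motion persists).** *For every $\sigma\in(0,1]$ there are $\delta>0$ and $L_*$ with the following property. Let $L_*\le L<L'$, and let a run satisfy*

1. $Z(0,j)\le3j^{2/3}$ *for* $L\le j\le L'$;
2. $\|\theta_L-\theta_0\|\ge\sigma L\gamma$;
3. $m_{\theta_0}([2L\gamma,4L'\gamma])\le\delta^3$.

*Then $\mathcal J(\theta_{L'})\le\mathcal J(\theta_0)-\sigma^2L'\gamma/8$.*

*Proof.* We take $\delta$ small in terms of $\sigma$, then $L_*$ large in terms of $\delta$. Put
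$$W_j=W_{\theta_0}\Big(j\gamma,\frac{\theta_j-\theta_0}{j\gamma}\Big).$$
Then $|W_{j+1}-W_j|\le C/j$. Lemma 3.6 gives $W_L\le-\sigma^2/2+C/\log L\le-3\sigma^2/8$.

Apply Lemma 3.5 at $\theta_0$, with $t_1=L\gamma$ and $t_2=L'\gamma$. The set $\Lambda$ has at most $C$ components and measure at most $C\delta$. So there is an interval
$$[\lambda-\kappa,\lambda+\kappa]\subset[-3\sigma^2/8,-\sigma^2/8]\setminus\Lambda,$$
where $\kappa>0$ depends only on $\sigma$ and the losses.

*Claim.* If $a\ge L$, $b=a+\lceil\delta^3a\rceil\le L'$ and $W_a\notin\Lambda$, then $W_b\le W_a$.

To prove it, put $t=a\gamma$, $\eta=(b-a)/a\in[\delta^3,2\delta^3]$, and
$$w=\frac{\theta_a-\theta_0}t,\qquad f=\frac{\mathcal J(\theta_a)-\mathcal J(\theta_0)}t,\qquad v=\frac{\theta_a-\theta_b}{\eta t}.$$
All three are bounded by one. For $L_*$ large, $Z(a,b)\le3b^{2/3}\le(b-a)^{3/4}$, and Lemma 3.6 gives $\mathcal J(\theta_b)-\mathcal J(\theta_a)\le-\eta t(\|v\|^2-\delta^3)$. Thus
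$$\begin{aligned}W_b&\le\frac{f-\eta\|v\|^2+\eta\delta^3}{1+\eta}+\frac{\|w-\eta v\|^2}{2(1+\eta)^2}\\&\le W_a-\eta\big(f+\|v\|^2+\langle v,w\rangle+\|w\|^2\big)+C\eta\delta^3 .\end{aligned}\tag{5}$$

Let $\tilde\omega$ be the mean of $\omega_j$ over $a\le j<b$. Then $\|\tilde\omega-\bar\omega\|_1\le(b-a)^{-1/4}<\min(\delta^3,1/N)$. We can therefore write $v=\sum_n\tilde\omega_n\bar g_n$, where $\bar g_n$ is a convex combination of the $g_{j,n}$ with $a\le j<b$. The vector $\tilde v=\frac1N\sum_n\bar g_n$ belongs to $D_{\delta t}\mathcal J(\theta_a)$, and $\|v-\tilde v\|\le\delta^3$.

For $a\le j<b$, inequality (2) and hypothesis 3 give
$$|\mathcal J_n(\theta_j)-\mathcal J_n(\theta_0)-\langle g_{j,n},\theta_j-\theta_0\rangle|\le2t\,e(\theta_0,2t)\le4t\delta^3 .$$
Replacing $\theta_j$ by $\theta_a$, while keeping $g_{j,n}$, costs at most $\eta t$. Averaging gives $|f-\langle\tilde v,w\rangle|\le6\delta^3$, and (5) becomes
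$$W_b\le W_a-\eta\big(\|\tilde v+w\|^2-C\delta^3\big).$$
Since $W_a\notin\Lambda$, we have $\|\tilde v+w\|>\delta$. The claim follows for small $\delta$.

Now let $a_0=L$ and $a_{i+1}=a_i+\lceil\delta^3a_i\rceil$. Within each of these blocks, $W_j$ varies by at most $C\delta^3\le\kappa$. By induction, $W_{a_i}\le\lambda$ whenever $a_i\le L'$. Indeed, a value below $\lambda-\kappa$ cannot exceed $\lambda$ after one block, and a value in $[\lambda-\kappa,\lambda]$ does not increase, by the claim. Accounting for the last incomplete block gives $W_{L'}\le\lambda+\kappa\le-\sigma^2/8$, which implies the result. ∎

### 3.5 Proof of Convergence for Rich Samplers

For $k\ge1$, let $\mathcal F_k$ be generated by $q_0,\dots,q_{k-1}$. Let $\hat Z$ denote the discrepancy of the weights $\omega(\mathsf B_j)$, and let $p$ be the smallest positive transition probability.

**Lemma 3.8 (Two properties of a rich sampler).**

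*(a) Given $\mathcal F_k$, with probability at least $1-CL^{-1/3}$ we have $\hat Z(k,k+j)\le j^{2/3}$ for all $j\ge L$.*

*(b) There are an unbiased tree $\mathsf T$ of infinite depth and, for each state $q$, a word $\mathsf u_q$ with the following property. For every $\mathsf v\in\mathsf T$, given $q_{k-1}=q$, the next mini-batches spell $\mathsf u_q\mathsf v$ with probability at least $p^{|\mathsf u_q\mathsf v|}$.*

*Proof.* (a) Let $K$ be the transition matrix. By irreducibility, the Poisson equation $\omega(\mathsf B(\cdot))-\bar\omega=h-Kh$ has a solution. The partial sums of $\omega(\mathsf B_j)-\bar\omega$ therefore differ by a bounded amount from a martingale with bounded increments. Doob's inequality gives $\mathbb E[\hat Z(k,k+j)^2\mid\mathcal F_k]\le Cj$. Hence $\hat Z(k,k+2^{i+1}L)>(2^iL)^{2/3}$ has conditional probability at most $C(2^iL)^{-1/3}$. Sum over $i\ge0$.

(b) There are finitely many trees of each finite depth, and truncations of unbiased trees are unbiased. König's lemma thus gives an infinite unbiased tree $\mathsf T_0$ of admissible words. Its infinite branches form a non-empty compact set in the product topology, and each of its words lies on a branch.

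Let $X_q$ be the closed set of infinite sequences that can be produced after state $q$. These finitely many sets cover the branches. By Baire's theorem, there are a state $q^\circ$ and a word $\mathsf v^\circ\in\mathsf T_0$ such that all branches through $\mathsf v^\circ$ lie in $X_{q^\circ}$. Take $\mathsf T=\{\mathsf v\mid\mathsf v^\circ\mathsf v\in\mathsf T_0\}$. Let $\mathsf u_q$ be the word produced after $q$ along a path to $q^\circ$, followed by $\mathsf v^\circ$. ∎

Let $\Omega$ be an open set of full measure on which all the $\mathcal J_n$ are $C^2$. The next observation goes back to Bolte and Pauwels (2020) and Bianchi et al. (2022).

**Lemma 3.9 (Generic iterates miss the kinks).** *For almost every $(c,\theta_0)$, the iterates remain in $\Omega$ for every sequence of mini-batches.*

*Proof.* Fix $\mathsf B$ and consider $\Phi_\gamma(\theta)=\theta-\gamma\sum_n\omega_n(\mathsf B)\nabla\mathcal J_n(\theta)$ on $\Omega$. For each $\theta$, its Jacobian is singular for only finitely many $\gamma$. By Fubini's theorem, for almost every $\gamma$ the map $\Phi_\gamma$ is a local diffeomorphism on an open set of full measure. Preimages of null sets are then null. For almost every $c$, this holds for all $\gamma_k$ and all $\mathsf B$. Conclude by induction on the length of a word, and a union over the countably many words. ∎

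Fix such a pair $(c,\theta_0)$. Then $\theta_k$ is $\mathcal F_k$-measurable. Define the descent rate over $L$ steps by
$$Y_k(L)=\frac{\mathcal J(\theta_k)-\mathcal J(\theta_{k+L})}{L\gamma_k}.$$
For fixed $L$ and all large $k$, Assumption 1 gives $\sum_{j<L}|\gamma_{k+j}/\gamma_k-1|\le1/4$. Then $(\theta_{k+j})_{j\le L}$ is a run with step $\gamma_k$ and weights $(\gamma_{k+j}/\gamma_k)\,\omega(\mathsf B_{k+j})$. Its discrepancies differ from those of the sampler by at most one, and $|Y_k(L)|\le1$. Write $x^\pm=\max(\pm x,0)$. Lemmas 3.6 and 3.8(a) give, for each large $L$ and all large $k$,
$$\mathbb E[Y_k(L)^-\mid\mathcal F_k]\le\frac{C}{\log L}.\tag{6}$$
Here and below, the threshold on $k$ is deterministic.

**Lemma 3.10 (Expected descent near a non-critical point).** *Suppose $0\notin\partial\mathcal J(\bar\theta)$. There are a neighborhood $U$ of $\bar\theta$, integers $L_1,\dots,L_S$ and positive weights $\alpha_1,\dots,\alpha_S$ such that, for all large $k$,*
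$$\sum_{i=1}^S\alpha_i\,\mathbb E[Y_k(L_i)\mid\mathcal F_k]\ge\frac12\qquad\text{on the event }\{\theta_k\in U\}.$$

*Proof.* By separation and upper semicontinuity, there are a unit vector $\nu$, $\sigma\in(0,1]$ and $\rho>0$ such that $\langle\nabla\mathcal J(\theta),\nu\rangle\ge4\sigma$ for all $\theta\in\Omega$ within distance $2\rho$ of $\bar\theta$. Let $U$ be the ball of radius $\rho$ around $\bar\theta$. Take $\delta$ and $L_*$ from Lemma 3.7.

*Choice of the scales.* Fix a positive integer $S\ge2\delta^{-3}\sup_\theta m_\theta((0,\infty))$ and a large $L_0\ge L_*$. For $i=1,\dots,S$, put $\alpha_i=16\sigma^{-2}p^{-L_{i-1}}$. Using (6), choose $L_i>2L_{i-1}$ so that, for large $k$,
$$\alpha_i\,\mathbb E[Y_k(L_i)^-\mid\mathcal F_k]\le\frac1{2S}.\tag{7}$$
Now fix a large $k$ and a history with $\theta_k\in U$ and $q_{k-1}=q$. No point lies in more than two of the intervals $[2L_{i-1}\gamma_k,4L_i\gamma_k]$. Hence one of them has $m_{\theta_k}$-measure at most $\delta^3$. Fix its index $i$, which depends only on the history, and put $L=L_{i-1}$ and $L'=L_i$.

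*A word that produces a burst.* Draw an auxiliary word of length $L$ by writing $\mathsf u_q$ and then walking down $\mathsf T$ with conditional mean weight $\bar\omega$. Run (SGD) from $\theta_k$ with this word. For large $k$, all these iterates lie in $\Omega$ and within distance $2\rho$ of $\bar\theta$. After the prefix, each step has conditional mean $-\gamma_{k+j}\nabla\mathcal J(\theta_{k+j})$. With $s_0=\max_q|\mathsf u_q|$ and $L_0$ large,
$$\mathbb E\langle\theta_k-\theta_{k+L},\nu\rangle\ge3\sigma(L-s_0)\gamma_k-s_0\gamma_k\ge2\sigma L\gamma_k .$$
This inner product never exceeds $L\gamma_k$, so it is at least $\sigma L\gamma_k$ with probability at least $\sigma$. By Doob's inequality, the discrepancy of the auxiliary word exceeds $L^{2/3}$ with probability at most $CL^{-1/3}<\sigma$. Some outcome $\mathsf w$ therefore has discrepancy at most $L^{2/3}$ and moves the iterate by at least $\sigma L\gamma_k$.

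*Conclusion.* By Lemma 3.8(b), the true sampler produces $\mathsf w$ with probability at least $p^L$. Given this, Lemma 3.8(a) at time $k+L$ shows that, with probability at least $1/2$, we have $\hat Z(k+L,k+j)\le j^{2/3}$ for all $j\ge L$. The run starting at $\theta_k$ then satisfies
$$Z(0,j)\le L^{2/3}+j^{2/3}+1\le3j^{2/3}\qquad(L\le j\le L').$$
Lemma 3.7 gives $Y_k(L')\ge\sigma^2/8$ on this event. Thus $\alpha_i\,\mathbb E[Y_k(L_i)^+\mid\mathcal F_k]\ge1$ for the chosen index. Subtracting the $S$ bounds (7) proves the lemma. ∎

**Proof of Theorem 3.1.** Write $\tau(a,b)=\sum_{k=a}^{b-1}\gamma_k$. We first show that, almost surely, for every $L$,
$$\lim_{a\to\infty}\ \max_{b\ge a:\ \tau(a,b)\le1}\Big|\mathcal J(\theta_a)-\mathcal J(\theta_b)-\sum_{k=a}^{b-1}\gamma_k\,\mathbb E[Y_k(L)\mid\mathcal F_k]\Big|=0.\tag{8}$$
By telescoping, $\sum_{k=a}^{b-1}\gamma_kY_k(L)=\mathcal J(\theta_a)-\mathcal J(\theta_b)+O(L\sup_{k\ge a}\gamma_k)$. Along each residue class modulo $L$, the variables $Y_k(L)-\mathbb E[Y_k(L)\mid\mathcal F_k]$ are bounded martingale differences. On the window considered, $\sum\gamma_k^2\le\sup_{k\ge a}\gamma_k=o(1/\log a)$. By the maximal Azuma–Hoeffding inequality, the probability that their weighted partial sums exceed a fixed positive number in absolute value is summable in $a$. The Borel–Cantelli lemma gives (8). This is the usual argument for $o(1/\log k)$ step-sizes (Benaïm et al., 2005).

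Fix a bounded realization satisfying (8). It has two properties.

- **(A)** $\limsup_{a\to\infty}\max_{b\ge a:\,\tau(a,b)\le1}\big(\mathcal J(\theta_b)-\mathcal J(\theta_a)\big)\le0$. This follows from (6) and (8), by letting $L\to\infty$.
- **(B)** If a subsequence $\theta_{a_j}$ converges to a non-critical point $\bar\theta$, there are $b_j>a_j$ with $\tau(a_j,b_j)\le1$ and $\limsup_j\mathcal J(\theta_{b_j})<\mathcal J(\bar\theta)$.

To see (B), take a small $\tau_0>0$ and let $b_j$ be the first index with $\tau(a_j,b_j)\ge\tau_0$. For large $j$, the iterates between $a_j$ and $b_j$ stay in the set $U$ of Lemma 3.10. That lemma and (8) give a decrease of at least $\tau_0/(2\sum_i\alpha_i)-o(1)$.

We finish with the crossing argument of Nurminskii (1972). Suppose that $\mathcal J(\theta_k)$ does not converge. By (T4), we can choose $\lambda<\lambda'$ strictly between its lower and upper limits, with $\lambda$ not a critical value. There are then $a_j\to\infty$ and $a_j'>a_j$ such that
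$$\mathcal J(\theta_{a_j})\le\lambda,\qquad\mathcal J(\theta_k)>\lambda\ \text{ for }a_j<k\le a_j',\qquad\mathcal J(\theta_{a_j'})>\lambda'.$$
The steps vanish, so $\mathcal J(\theta_{a_j})\to\lambda$. Along a subsequence, $\theta_{a_j}$ converges to a point of value $\lambda$, which is non-critical. Take $b_j$ from (B). By (A), $b_j<a_j'$ for large $j$. Hence $\mathcal J(\theta_{b_j})>\lambda$, contradicting (B).

So $\mathcal J(\theta_k)$ converges, and (B) then excludes non-critical accumulation points. ∎

## 4 Spurious Limits for Samplers That Are Not Rich

We now prove Theorem 3.2. Fix $L$ such that no unbiased tree of depth $L$ consists of admissible words. Let $(\mathsf B_k)$ be any sequence whose finite blocks are all admissible; the sampler produces such a sequence almost surely. For $k\ge L$, write $\mathsf v_k=(\mathsf B_{k-L},\dots,\mathsf B_{k-1})$.

### 4.1 A General Separation Result

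We first show that the last $L$ mini-batches allow zero-sum bets on the next one that win along every admissible sequence.

**Lemma 4.1.** *There are vectors $a(\mathsf v)\in\mathbb R^N$, indexed by the words of length $L$ and depending only on the sampler, such that $\sum_na_n(\mathsf v)=0$ and the following holds. Put $p_k=\langle a(\mathsf v_k),\omega(\mathsf B_k)\rangle$. For every $k\ge L$, there is $j\in\{1,\dots,L\}$ with*
$$p_k+\dots+p_{k+j-1}\ge2L.$$

*Proof.* Call $\mathsf w$ a *continuation* of $\mathsf v$ if every block of length $L$ in $\mathsf v\mathsf w$ that ends inside $\mathsf w$ is admissible. Let the *rank* $r(\mathsf v)$ be the largest depth of an unbiased tree made of continuations of $\mathsf v$. Continuations of length $L$ are admissible, and so are their prefixes. Hence $0\le r(\mathsf v)\le L-1$.

Write $\mathsf v\cdot\mathsf B$ for the last $L$ letters of $\mathsf v\mathsf B$, and define
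$$E(\mathsf v)=\{\mathsf B\mid\mathsf v\cdot\mathsf B\text{ is admissible and }r(\mathsf v\cdot\mathsf B)\ge r(\mathsf v)\}.$$
Then $\bar\omega\notin\operatorname{conv}\omega(E(\mathsf v))$. Otherwise, attaching a tree of depth $r(\mathsf v)$ to each $\mathsf B\in E(\mathsf v)$ would give an unbiased tree of continuations of depth $r(\mathsf v)+1$.

By separation, there is $b(\mathsf v)$ with $\langle b(\mathsf v),\omega(\mathsf B)-\bar\omega\rangle\ge1$ for all $\mathsf B\in E(\mathsf v)$. Subtracting a constant from its coordinates, we may assume $\langle b(\mathsf v),\bar\omega\rangle=0$. Let $R\ge1$ bound all the norms $\|b(\mathsf v)\|_\infty$, and set
$$a(\mathsf v)=4L(2R+1)^{L-r(\mathsf v)}\,b(\mathsf v).$$
Whenever $\mathsf B_i\notin E(\mathsf v_i)$, the rank strictly decreases. So there is a first $j\le L$ with $\mathsf B_{k+j-1}\in E(\mathsf v_{k+j-1})$. Let $r=r(\mathsf v_{k+j-1})$. The preceding $j-1$ ranks are distinct and larger than $r$, so the sum is at least
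$$4L(2R+1)^{L-r}\Big(1-R\sum_{i\ge1}(2R+1)^{-i}\Big)\ge2L.\qquad∎$$

### 4.2 Construction of the Losses

Write $\theta=(y,s,u,x)$. The pair $(y,s)$ will measure the current step-size, the coordinate $u$ will store $\mathsf v_k$, and the bets of Lemma 4.1 will stop $x$ at zero. Positively homogeneous functions acting at the scale of the step-size also appear in Li (2026) and Li and Hu (2026), where the limit is Clarke critical but not a local minimizer.

Choose $d\in[-1,1]^N$ with $\sum_nd_n=0$ such that the numbers $d(\mathsf B)=\langle d,\omega(\mathsf B)\rangle$ are pairwise distinct. A generic choice works. Let $\Delta\le2$ be their smallest gap, and put $\lambda=\Delta/20$. Encode the words of length $L$ by
$$h(\mathsf B^{(L)},\dots,\mathsf B^{(1)})=\sum_{i=1}^L\lambda^{i-1}d(\mathsf B^{(i)}).$$
Considering the smallest $i$ at which two words differ gives
$$|h(\mathsf v)-h(\mathsf v')|\ge\lambda^{L-1}\Big(\Delta-\frac{2\lambda}{1-\lambda}\Big)\ge17\lambda^L\qquad(\mathsf v\ne\mathsf v').\tag{9}$$

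Put $A=1+\sum_{\mathsf v}\|a(\mathsf v)\|_\infty$. We take $\varepsilon>0$ small in terms of $L,A,\lambda$, with $1/\varepsilon$ an integer. We then take $\kappa>0$ small in terms of all these quantities. Define
$$\begin{aligned}F(y,s)&=|y|+\varepsilon\big||y|-s\big|,\\ H(u,s)&=(1-\lambda)\max_{z\in\varepsilon\mathbb Z\cap[-4,4]}\big(\varepsilon zu-\varepsilon^2z^2s\big),\\ T_{\mathsf v}(u,s)&=\big(16\lambda^L\varepsilon s-|u-2\varepsilon s\,h(\mathsf v)|\big)^+,\end{aligned}$$
and
$$\mathcal J_n(\theta)=F(y,s)+H(u,s)-\varepsilon d_nu+\kappa|x+1|+\kappa\sum_{\mathsf v}a_n(\mathsf v)\min\big(x^-,T_{\mathsf v}(u,s)\big).\tag{10}$$

These functions are continuous and piecewise affine, and their average is $\mathcal J=F+H+\kappa|x+1|$. It is convex, since
$$F=\max\big((1+\varepsilon)|y|-\varepsilon s,\ (1-\varepsilon)|y|+\varepsilon s\big).$$
The function $F+H$ is non-negative, positively homogeneous, and vanishes only at $y=s=u=0$. This proves the first assertion of Theorem 3.2.

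### 4.3 Proof of Convergence to a Non-critical Point

Every term of (10) is locally affine outside finitely many hyperplanes, so the updates are piecewise translations. For every $c$ and almost every $\theta_0$, the iterates therefore avoid these hyperplanes, whatever the mini-batches. Fix such a $\theta_0\in(-1,1)^3\times(1,\infty)$.

Choose $k_0$ with $|\gamma_{k+1}/\gamma_k-1|\le\varepsilon^2$ for $k\ge k_0$. Choose $c_0$ so that $c<c_0$ implies $\sup_k\gamma_k\le1$ and $\sum_{k<k_0}\gamma_k\le1$. From now on $k\ge k_0$. For small $\kappa$, the derivatives in $(s,u)$ of the last term of (10) are at most $\varepsilon^2$ in absolute value. All partial derivatives in $y,s,u$ are then bounded by $2$.

Constants in $O(\cdot)$ are absolute. *After a bounded time* means: for all indices from some $k$ on, where $\sum_{j<k}\gamma_j$ is bounded in terms of $\varepsilon$ and $L$ only. We repeatedly use the following fact. If $r_k\ge0$ and
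$$r_{k+1}\le\max(r_k-b\gamma_k,\ K\gamma_k),\qquad K\gamma_k\le(K+b)\gamma_{k+1},\tag{11}$$
then $r_k\le(K+b)\gamma_k$ holds forever, after an elapsed time at most the initial value of $r$ divided by $b$. Indeed, this bound propagates once it holds, and until then $r_k$ decreases by at least $b\gamma_k$ per step.

**Step 1: $s_k$ measures the step-size.** With $\chi_k=\operatorname{sign}(|y_k|-s_k)$, the updates give
$$|y_{k+1}|=\big|(1+\varepsilon\chi_k)\gamma_k-|y_k|\big|,\qquad s_{k+1}=s_k+\varepsilon\chi_k\gamma_k+O(\varepsilon^2\gamma_k).$$
By (11) with $b=\varepsilon$ and $K=1+\varepsilon$, we have $|y_k|\le(1+2\varepsilon)\gamma_k$ after a bounded time.

Put $X_k=(\mu_k,\nu_k)=(|y_k|-\gamma_k/2,\ s_k-\gamma_k/2)$. Then $\chi_k=\operatorname{sign}(\mu_k-\nu_k)$, and
$$|\mu_{k+1}|\le|\mu_k-\varepsilon\chi_k\gamma_k|+O(\varepsilon^2\gamma_k),\qquad\nu_{k+1}=\nu_k+\varepsilon\chi_k\gamma_k+O(\varepsilon^2\gamma_k).$$
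Consequently
$$\|X_{k+1}\|^2\le\|X_k\|^2-2\varepsilon\gamma_k|\mu_k-\nu_k|+O\big(\varepsilon^2\gamma_k(\|X_k\|+\gamma_k)\big).\tag{12}$$
The bound on $|y_k|$ also gives $\mu_{k+1}=-\mu_k+O(\varepsilon\gamma_k)$. Hence
$$|\mu_k-\nu_k|+|\mu_{k+1}-\nu_{k+1}|\ge|\mu_k-\nu_k|+|\mu_k+\nu_k|-O(\varepsilon\gamma_k)\ge\|X_k\|-O(\varepsilon\gamma_k).$$
Applying (12) twice, we obtain an absolute constant $K_1\ge1$ such that, for small $\varepsilon$,
$$\|X_{k+2}\|^2\le\|X_k\|^2-\varepsilon\gamma_k\|X_k\|+K_1\varepsilon^2\gamma_k^2 .$$
Distinguishing whether or not $\|X_k\|\ge2K_1\varepsilon\gamma_k$ gives
$$\|X_{k+2}\|\le\max\big(\|X_k\|-\varepsilon\gamma_k/4,\ 3K_1\varepsilon\gamma_k\big).$$
Apply (11) along the even and the odd indices. After a bounded time,
$$s_k=\big(\tfrac12+O(\varepsilon)\big)\gamma_k.\tag{13}$$

**Step 2: $u_k$ stores the last $L$ mini-batches.** Put $U_k=u_k/(\varepsilon\gamma_k)$ and $V_k=u_k/(2\varepsilon s_k)$. By (13), $V_k=(1+O(\varepsilon))U_k$. The maximum defining $H$ is attained at the grid point nearest to $V_k$. Writing $\Pi$ for the projection onto $[-4,4]$, we get
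$$\frac{u_{k+1}}{\varepsilon\gamma_k}=U_k-(1-\lambda)\Pi(U_k)+d(\mathsf B_k)+O(\varepsilon).$$
Since $\lambda\le1/10$, the sequence $r_k=|u_k|/\varepsilon$ satisfies (11) with $b=1$ and $K=3$. So, after a bounded time, $|U_k|\le4$ and
$$U_{k+1}=\lambda U_k+d(\mathsf B_k)+O(\varepsilon).$$
After $L$ further steps, $|V_k-h(\mathsf v_k)|\le4\lambda^L+O(\varepsilon)\le5\lambda^L$. Now
$$T_{\mathsf v}(u_k,s_k)=2\varepsilon s_k\big(8\lambda^L-|V_k-h(\mathsf v)|\big)^+.$$
By (9) and (13), after a bounded time we therefore have
$$T_{\mathsf v_k}(u_k,s_k)\ge2\varepsilon\lambda^L\gamma_k,\qquad T_{\mathsf v}(u_k,s_k)=0\quad(\mathsf v\ne\mathsf v_k).\tag{14}$$

**Step 3: $x_k$ stops at zero.** We always have $|x_{k+1}-x_k|\le A\kappa\gamma_k$, and $x_{k+1}=x_k-\kappa\gamma_k$ when $x_k>0$. The bounded times above do not depend on $\kappa$, and $x_0>1$. For small $\kappa$, property (14) thus holds from an index $k_1$ at which $x_{k_1}>0$. For $k\ge k_1$, it gives
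$$x_{k+1}=x_k+\kappa\gamma_k(p_k-1)\qquad\text{if }-2\varepsilon\lambda^L\gamma_k<x_k<0 .\tag{15}$$

For small $\varepsilon$, we have $|\gamma_{k+i}/\gamma_k-1|\le1/(8A)$ for $i\le L$. Call $k\ge k_1$ *safe* if $x_k\ge-4LA\kappa\gamma_k$. The index $k_1$ is safe. If $k$ is safe and $\kappa<\varepsilon\lambda^L/(6LA)$, then
$$x_{k+i}\ge-6LA\kappa\gamma_k>-2\varepsilon\lambda^L\gamma_{k+i}\qquad(0\le i\le L).\tag{16}$$
We show that one of $k+1,\dots,k+L$ is also safe.

- If $x_k\ge-2LA\kappa\gamma_k$, then $x_{k+1}\ge-3LA\kappa\gamma_k$, so $k+1$ is safe.
- Otherwise $x_k,\dots,x_{k+L}$ are all negative, and (15) applies to them by (16). With $j$ given by Lemma 4.1,
$$x_{k+j}-x_k\ge\kappa\gamma_k\big(2L-j-j/8\big)\ge\kappa\gamma_kL/2 .$$
Hence $x_{k+j}\ge-4LA\kappa\gamma_k\big(1-\frac1{8A}\big)\ge-4LA\kappa\gamma_{k+j}$, so $k+j$ is safe.

By induction and (16), $\liminf x_k\ge0$. Moreover, $x_k$ decreases by $\kappa\gamma_k$ whenever it is positive, its increments vanish, and $\sum\gamma_k=\infty$. Hence $\limsup x_k\le0$. Steps 1 and 2 give $(y_k,s_k,u_k)=O(\gamma_k)$. Thus $\theta_k\to0$, which completes the proof of Theorem 3.2. ∎

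## 5 Conclusion

We characterized the finite-state samplers with which SGD generically finds Clarke critical points of all tame finite sums. Neither independence nor conditional unbiasedness is needed. It is enough that unbiased behavior be possible for arbitrarily long, and without this SGD can fail even when the total loss is convex. The proof extends the calculus behind $D$-criticality to estimates that hold uniformly over scales. Useful bounds on the time needed to leave a spurious point, and samplers with infinitely many states, remain to be studied.

## References

- A. Alacaoglu and H. Lyu. Convergence of first-order methods for constrained nonconvex optimization with dependent data. *ICML*, 2023.
- M. Benaïm, J. Hofbauer and S. Sorin. Stochastic approximations and differential inclusions. *SIAM J. Control Optim.* 44, 2005.
- P. Bianchi, W. Hachem and S. Schechtman. Convergence of constant step stochastic gradient descent for non-smooth non-convex functions. *Set-Valued Var. Anal.* 30, 2022.
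- J. Bolte, A. Daniilidis and A. Lewis. Tame functions are semismooth. *Math. Program.* 117, 2009.
- J. Bolte, A. Daniilidis, A. Lewis and M. Shiota. Clarke subgradients of stratifiable functions. *SIAM J. Optim.* 18, 2007.
- J. Bolte, T. Le and E. Pauwels. Subgradient sampling for nonsmooth nonconvex minimization. *SIAM J. Optim.* 33, 2023.
- J. Bolte and E. Pauwels. A mathematical model for automatic differentiation in machine learning. *NeurIPS*, 2020.
- C. Castera, J. Bolte, C. Févotte and E. Pauwels. An inertial Newton algorithm for deep learning. *J. Mach. Learn. Res.* 22, 2021. arXiv:1905.12278.
- E. Chzhen and S. Schechtman. On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060, 2026.
- M. Coste. *An Introduction to O-minimal Geometry*. Pisa, 2000.
- D. Davis, D. Drusvyatskiy, S. Kakade and J. D. Lee. Stochastic subgradient method converges on tame functions. *Found. Comput. Math.* 20, 2020.
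- L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
- J. Duchi, A. Agarwal, M. Johansson and M. Jordan. Ergodic mirror descent. *SIAM J. Optim.* 22, 2012.
- Y. Giga and R. Kohn. Asymptotically self-similar blow-up of semilinear heat equations. *Comm. Pure Appl. Math.* 38, 1985.
- A. Goldstein. Optimization of Lipschitz continuous functions. *Math. Program.* 13, 1977.
- A. Ioffe. A Sard theorem for tame set-valued mappings. *J. Math. Anal. Appl.* 335, 2007.
- B. Johansson, M. Rabi and M. Johansson. A randomized incremental subgradient method for distributed optimization in networked systems. *SIAM J. Optim.* 20, 2009.
- L. Lai and M. Song. On the diameter of subgradient sequences in o-minimal structures. arXiv:2511.06868, 2025.
- T. Le. Nonsmooth nonconvex stochastic heavy ball. *J. Optim. Theory Appl.* 201, 2024.
- J. Li. Nonminimizing attraction of stochastic subgradient methods on semialgebraic functions. arXiv:2610.11298, 2026.
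- S. Li and J. Hu. Stochastic subgradient descent at sharply repulsive points: a bounded noise counterexample and Gaussian noise avoidance. arXiv:2610.07777, 2026.
- E. Nurminskii. Convergence conditions for nonlinear programming algorithms. *Cybernetics* 8, 1972.
- E. Pauwels. Incremental without replacement sampling in nonconvex optimization. *J. Optim. Theory Appl.* 190, 2021.
- T. Sun, Y. Sun and W. Yin. On Markov chain gradient descent. *NeurIPS*, 2018.
- N. Xiao, X. Hu and K.-C. Toh. Stochastic subgradient methods with guaranteed global stability in nonsmooth nonconvex optimization. arXiv:2307.10053, 2023.
- Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis*. Springer, 2004.
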